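\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Tracking Guarantee for\\ Adaptive Sequential Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Wilson, Veeravalli, and Nedi\'c that a slowly changing sequence of strongly convex stochastic problems can be tracked to a prescribed mean accuracy when the change in the minimizers is unknown. Their fixed point analysis is replaced by one linear inequality: the amount by which the error exceeds its target shrinks by an explicit factor at each step, up to a multiple of the probability of drawing too few samples. The accompanying guarantees for the estimate of the change are also proved, by following a single scalar error. The argument gives a smaller safety margin for constant change and a rate of approach to the target.
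\end{abstract}

\section{Introduction}

An algorithm that follows a drifting objective has to decide how much data to collect at each step. Wilson, Veeravalli, and Nedi\'c \cite{WVN} study this question for the problems
\begin{equation}
\min_{\bx\in\X}\left\{f_n(\bx)\triangleq\E_{\bz_n}[\ell_n(\bx,\bz_n)]\right\},\qquad n\ge1,
\end{equation}
whose minimizers $\bx_n^*$ move by $\rho_n\triangleq\|\bx_n^*-\bx_{n-1}^*\|$ at time $n$. Their Euclidean and $L_2$ models of slow change all imply that, for some $\rho>0$,
\begin{equation}\label{eq:drift}
\E[\rho_n^2]\le\rho^2,\qquad n\ge2 .
\end{equation}
At time $n$, a method such as stochastic gradient descent (SGD) starts at $\bx_{n-1}$, uses $K_n$ samples, and returns $\bx_n$. The aim is to keep the \emph{mean tracking error}
\[
e_n\triangleq\E[f_n(\bx_n)-f_n(\bx_n^*)]
\]
below a target $\epsilon>0$. If $\rho$ is known, a constant sample size $K^*$ suffices. Otherwise $K_n$ is computed from an estimate of $\rho$, so it is correlated with $\bx_{n-1}$ and is sometimes too small.

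The main theorem of \cite{WVN}, Theorem~5 there, says that $\limsup_n e_n\le\epsilon$ if, almost surely, $K_n\ge K^*$ from some time on. We prove it with no added hypothesis by showing that
\[
(e_n-\epsilon)^+\le\theta\,(e_{n-1}-\epsilon)^++\text{const}\cdot\Prob\{K_n<K^*\}
\]
for an explicit $\theta<1$, where $u^+=\max\{u,0\}$. The entire proof is Lemma~\ref{lem:step} and the few lines of Section~\ref{sec:mainproof}.

The hypothesis on $K_n$ is secured in \cite{WVN} by Theorems~1--4 there, which concern the estimate of $\rho$. We give short proofs for this part too, so that no work is left inside that hypothesis. We obtain their Theorem~1 with better constants. We obtain their Theorems~2--4 after amendments to the printed statements, which Section~\ref{sec:examples} lists and explains.

Section~\ref{sec:form} sets out the model. Section~\ref{sec:known} treats known $\rho$, Section~\ref{sec:est} its estimation, and Section~\ref{sec:unknown} tracking with $\rho$ unknown. Proofs of the theorems follow the references.

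\subsection{Related Work}

The model, the estimates, and the sample size rules below all come from \cite{WVN} and its precursor \cite{WV}. So do two devices that we keep: comparison with an independent rerun of the algorithm, and separate treatment of the event that the sample size is too small.

The proof of the tracking theorem in \cite{WVN} studies a family of perturbed concave maps. It invokes a theorem of Kennan \cite{Kennan} to get a unique fixed point of each map, and then examines the slope at that point, its dependence on the perturbation, and the convergence of the iterates. It ends by comparing two recursions started at random times. We need none of these steps. For the estimate of $\rho$, the proof in \cite{WVN} passes through two auxiliary estimates and three concentration bounds. For constant change we use no auxiliary estimate and one concentration bound.

We have not found a simpler proof in later work. The sequel \cite{WBV} restates the theorems and refers to \cite{WVN} for their proofs, and \cite{BLV} gives an analogue for active learning. Tracking bounds for stochastic gradient and related methods, without sample sizes chosen from the data, appear in \cite{ZS,VRS,CDH}. The closest in technique is that of Vlaski, Rizk, and Sayed \cite{VRS}, who get a linear recursion from the standard inequality
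\begin{equation}\label{eq:young}
(u+v)^2\le\frac{u^2}{\theta}+\frac{v^2}{1-\theta},\qquad 0<\theta<1,
\end{equation}
with a weight taken from the contraction rate of the algorithm. We also use \eqref{eq:young}, but choose the weight that makes it an equality at the target accuracy. This choice is why the limit is $\epsilon$ itself and not a larger constant.

\section{Problem Formulation}\label{sec:form}

\subsection{Assumptions}

The set $\X\subset\mathbb{R}^d$ is closed and convex with diameter $\Delta\in(0,\infty)$, and $\bx_0\in\X$ is fixed. For deterministic objectives, $\F_0$ is the trivial $\sigma$-algebra. Random objectives are regarded as drawn in advance and are included in $\F_0$. Let $\F_n$ be generated by $\F_0$ and the samples up to time $n$, and write $\E_n=\E[\,\cdot\mid\F_n]$. The sample size $K_n\ge1$ is $\F_{n-1}$-measurable. Given $\F_{n-1}$, the samples $\bz_n(1),\dots,\bz_n(K_n)$ are independent copies of $\bz_n$, and the output $\bx_n\in\X$ is $\F_n$-measurable. We need the following parts of the standing assumptions of \cite{WVN}.
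\begin{description}
\item[A.1] Each $f_n$ is differentiable.
\item[A.2] There is $m>0$ such that $f_n(\bx')\ge f_n(\bx)+\langle\nabla f_n(\bx),\bx'-\bx\rangle+\frac m2\|\bx'-\bx\|^2$ on $\X$ for all $n$.
\item[A.3] The stochastic gradients $\bg_n$ are unbiased: $\E_{\bz_n}[\bg_n(\bx,\bz_n)]=\nabla f_n(\bx)$.
\item[A.4] There is a function $b(d_0,K)\ge0$, non-decreasing in $d_0\ge0$ and non-increasing in $K$, such that
\[
\E_{n-1}[f_n(\bx_n)]-f_n(\bx_n^*)\le b(d_0,K_n)
\]
for every $\F_{n-1}$-measurable $d_0\ge d_n\triangleq\|\bx_{n-1}-\bx_n^*\|$.
\end{description}
As in \cite{WVN}, the tracking theorem concerns bounds of the form
\begin{equation}\label{eq:factor}
b(d_0,K)=\alpha(K)\,d_0^2+\beta(K).
\end{equation}
Both coefficients are non-negative by A.4.

Strong convexity has two familiar consequences for $\bx\in\X$:
\begin{equation}\label{eq:sc}
\frac m2\|\bx-\bx_n^*\|^2\le f_n(\bx)-f_n(\bx_n^*),\qquad\quad m\|\bx-\bx_n^*\|\le\|\nabla f_n(\bx)\|.
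\end{equation}
The first is A.2 at the base point $\bx_n^*$, where $\langle\nabla f_n(\bx_n^*),\bx-\bx_n^*\rangle\ge0$. Adding A.2 with $\bx'=\bx_n^*$ gives $m\|\bx-\bx_n^*\|^2\le\langle\nabla f_n(\bx),\bx-\bx_n^*\rangle$, and hence the second.

\section{Tracking Analysis with Known Change in Minimizers}\label{sec:known}

Set
\begin{equation}\label{eq:Kstar}
r\triangleq\sqrt{\frac{2\epsilon}{m}},\qquad
\theta\triangleq\frac{r}{r+\rho}\in(0,1),\qquad
K^*\triangleq\min\{K\ge1: b(r+\rho,K)\le\epsilon\}.
\end{equation}
This is the sample size $K^*$ of \cite{WVN}. As there, the minima that define sample sizes are assumed to exist, which is the case if $b(d_0,K)\to0$ as $K\to\infty$. The next lemma describes one step with $K^*$ samples, whether or not the previous step met the target.

\begin{lem}\label{lem:step}
Under \eqref{eq:drift} and \eqref{eq:factor}, for every $n\ge2$,
\[
\E[b(d_n,K^*)]\le\epsilon+\theta\,(e_{n-1}-\epsilon)^+ .
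\]
\end{lem}
\begin{proof}
We have $d_n\le\|\bx_{n-1}-\bx_{n-1}^*\|+\rho_n$, and $\E\|\bx_{n-1}-\bx_{n-1}^*\|^2\le r^2e_{n-1}/\epsilon$ by \eqref{eq:sc}. Put $\lambda=1+\theta(e_{n-1}-\epsilon)^+/\epsilon$. Then \eqref{eq:young} gives
\[
\E[d_n^2]\le\frac{r^2}{\theta}\,\frac{e_{n-1}}{\epsilon}+\frac{\rho^2}{1-\theta}
=(r+\rho)^2\left(\theta\,\frac{e_{n-1}}{\epsilon}+1-\theta\right)\le\lambda(r+\rho)^2 .
\]
Since $\lambda\ge1$,
\[
\E[b(d_n,K^*)]=\alpha(K^*)\,\E[d_n^2]+\beta(K^*)\le\lambda\, b(r+\rho,K^*)\le\lambda\epsilon. \qedhere
\]
\end{proof}

In particular, if $e_1\le\epsilon$ and $K_n=K^*$ for $n\ge2$, then A.4 and induction give $e_n\le\epsilon$ for all $n$.

\section{Estimation of the Change in Minimizers}\label{sec:est}

The results of this section hold for any $\F_{n-1}$-measurable choice of $K_n$, including one computed from the estimates themselves. Throughout, $\{t_n\}$ is a deterministic positive sequence.

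\subsection{One Step Estimates}

The direct estimate of $\rho_i$ from \cite{WVN} is
\[
\tilde\rho_i\triangleq\|\bx_i-\bx_{i-1}\|+\frac{\|\hat G_i\|+\|\hat G_{i-1}\|}{m},
\qquad
\hat G_i\triangleq\frac1{K_i}\sum_{k=1}^{K_i}\bg_i(\bx_i,\bz_i(k)).
\]
It uses $\|\hat G_i\|/m$ as a stand-in for the distance from $\bx_i$ to $\bx_i^*$. We follow only the signed error of this substitution,
\[
Y_i\triangleq\|\bx_i-\bx_i^*\|-\frac1m\|\hat G_i\| .
\]
By the triangle inequality,
\begin{equation}\label{eq:short}
\rho_i-\tilde\rho_i\le Y_{i-1}+Y_i .
\end{equation}

Let $\tilde\bx_i$ be the output of a hypothetical rerun from $\bx_{i-1}$ with $K_i$ fresh samples. Given $\F_{i-1}$, it has the same law as $\bx_i$ and is independent of the samples $\bz_i(k)$. We use the following conditions, in the form in which the proofs in \cite{WVN} apply them (see Section~\ref{sec:examples}).
\begin{description}
\item[B.1] $\E_{i-1}\|\bx_i-\tilde\bx_i\|^2\le C_i^2$, where $C_i=C_i(K_i)\ge0$.
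\item[B.2(a)] $\E_{i-1}\|\bg_i(\bx_i,\bz_i(k))-\bg_i(\tilde\bx_i,\bz_i(k))\|\le M\,\E_{i-1}\|\bx_i-\tilde\bx_i\|$ for $k\le K_i$.
\item[B.2(b)] $\E_{\bz_i}\|\bg_i(\bx,\bz_i)-\nabla f_i(\bx)\|^2\le\sigma$ for all $\bx\in\X$.
\item[B.3] $\|\bg_i(\bx,\bz)\|\le G$ for all $\bx\in\X$ and all $\bz$.
\end{description}
For example, B.2(a) holds if every $\bg_i(\cdot,\bz)$ is $M$-Lipschitz.

\begin{lem}\label{lem:Y}
Under B.1 and B.2(a), $\E_{i-1}[Y_i]\le\frac MmC_i$. If B.2(b) also holds, then
\[
\E_{i-1}[Y_i^+]\le c_i\triangleq\left(1+\frac Mm\right)C_i+\frac1m\sqrt{\frac{\sigma}{K_i}} .
\]
\end{lem}
\begin{proof}
Let $\tilde G_i=\frac1{K_i}\sum_k\bg_i(\tilde\bx_i,\bz_i(k))$. By B.1 and B.2(a), $\E_{i-1}\|\bx_i-\tilde\bx_i\|\le C_i$ and $\E_{i-1}\|\tilde G_i-\hat G_i\|\le MC_i$. Given $\F_{i-1}$ and $\tilde\bx_i$, the vector $\tilde G_i$ is an average of $K_i$ independent vectors with mean $\nabla f_i(\tilde\bx_i)$. Equality of laws, \eqref{eq:sc}, and Jensen's inequality now give the first claim:
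\[
m\,\E_{i-1}\|\bx_i-\bx_i^*\|=m\,\E_{i-1}\|\tilde\bx_i-\bx_i^*\|
\le\E_{i-1}\|\nabla f_i(\tilde\bx_i)\|\le\E_{i-1}\|\tilde G_i\|\le\E_{i-1}\|\hat G_i\|+MC_i .
\]
For the second, \eqref{eq:sc} at $\tilde\bx_i$ and the triangle inequality give
\[
mY_i^+\le m\|\bx_i-\tilde\bx_i\|+\|\nabla f_i(\tilde\bx_i)-\tilde G_i\|+\|\tilde G_i-\hat G_i\| .
\]
The middle term has conditional second moment at most $\sigma/K_i$. Now apply $\E_{i-1}$.
\end{proof}

In view of \eqref{eq:short}, we write for any sequence $v=\{v_i\}$
\[
S_n(v)\triangleq\frac1{n-1}\sum_{i=2}^n(v_{i-1}+v_i).
\]

\subsection{Combining under Constant Change}

When every $\rho_i$ equals $\rho$, the estimate is the average $\hat\rho_n\triangleq\frac1{n-1}\sum_{i=2}^n\tilde\rho_i$.

\begin{thm}\label{thm:const}
Suppose that $\rho_i=\rho$ for all $i$ and that B.1, B.2(a), and B.3 hold. Then for $n\ge2$,
\begin{equation}\label{eq:tail}
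\Prob\left\{\hat\rho_n+\frac MmS_n(C)+t_n<\rho\right\}\le\exp\left\{-\frac{m^2(n-1)t_n^2}{8G^2}\right\}.
\end{equation}
If the right side is summable, then almost surely $\hat\rho_n+\frac MmS_n(C)+t_n\ge\rho$ for all large $n$.
\end{thm}
\begin{proof}
See Section~\ref{sec:estproofs}.
\end{proof}

This implies \cite[Theorem~1]{WVN}. That theorem has the larger margin $S_n\big((1+\frac Mm)C+\sqrt{\sigma/K}\big)$, and it requires summability with $72$ in place of $8$.

\subsection{Combining under Bounded Change}

\subsubsection{Euclidean Norm Condition}

When the $\rho_i$ vary, a function $h:\mathbb{R}_{\ge0}^W\to\mathbb{R}$ is first applied to a sliding window. For $i>W$, let
\[
H_i\triangleq h(\rho_i,\dots,\rho_{i-W+1}),\qquad \tilde H_i\triangleq h(\tilde\rho_i,\dots,\tilde\rho_{i-W+1}).
\]
The estimate is $\hat\rho_n\triangleq\frac1{n-1}\sum_{i=2}^n\tilde H_i$. The initial terms $\tilde H_2,\dots,\tilde H_W$ may have any finite values; in \cite{WVN} they come from shortened windows.
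\begin{description}
\item[B.4] The function $h$ is non-decreasing in each argument, and $\E[H_i]\ge\rho$ for $i>W$. If the $\rho_i$ are random, then either they are independent or this inequality holds conditionally on $\rho_2,\dots,\rho_{i-1}$.
\item[B.5] $|h(\bm p)-h(\bm q)|\le\sum_{j=1}^Wa_j|p_j-q_j|$ for constants $a_j\ge0$ with sum $a>0$.
\end{description}
The example in \cite{WVN} is $h=\frac{W+1}{W}\max$, with independent $\rho_i$ uniform on $[0,\rho]$.

\begin{thm}\label{thm:bdd}
Suppose that B.1, B.2, B.4, and B.5 hold and that
\begin{equation}\label{eq:sum}
\sum_{n\ge2}\exp\left\{-\frac{(n-1)t_n^2}{18a^2\Delta^2}\right\}<\infty .
\end{equation}
Let $D_n\triangleq S_n(c)$, with $c_i$ from Lemma~\ref{lem:Y}. Then almost surely $\hat\rho_n+aD_n+t_n\ge\rho$ for all large $n$.
\end{thm}
\begin{proof}
See Section~\ref{sec:estproofs}.
\end{proof}

This corresponds to \cite[Theorem~3]{WVN}, whose summability condition implies \eqref{eq:sum}.

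\subsubsection{$L_2$ Norm Condition}

The squared estimates need no separate analysis.

\begin{cor}\label{cor:sq}
Form $H_i$ and $\tilde H_i$ from the squares $\rho_j^2$ and $\tilde\rho_j^2$, and put $\hat\rho_n^2\triangleq\frac1{n-1}\sum_{i=2}^n\tilde H_i$. Assume the hypotheses of Theorem~\ref{thm:bdd}, with $\rho^2$ in place of $\rho$ in B.4. Then almost surely $\hat\rho_n^2+2\Delta(aD_n+t_n)\ge\rho^2$ for all large $n$.
\end{cor}
\begin{proof}
See Section~\ref{sec:estproofs}.
\end{proof}

This corresponds to \cite[Theorem~4]{WVN}, and the case $W=1$, $h(p)=p$ to \cite[Theorem~2]{WVN}.

\section{Tracking Analysis with Unknown Change in Minimizers}\label{sec:unknown}

Let $R_n\ge0$ be an estimate of $\rho$ available at the end of time $n$, with its margin included. The two remaining assumptions of \cite{WVN} are as follows.
\begin{description}
\item[C.1] Almost surely, $R_n\ge\rho$ for all large $n$.
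\item[C.2] The bound $b$ has the form \eqref{eq:factor}.
\end{description}
Each result of Section~\ref{sec:est} supplies an $R_n$ satisfying C.1. That assumption serves only to ensure that eventually $K_n\ge K^*$, so the main theorem can be stated without it.

\begin{thm}\label{thm:main}
Suppose that A.1, A.2, A.4, C.2, and \eqref{eq:drift} hold. For any $\F_{n-1}$-measurable sample sizes $K_n$ and all $n\ge2$,
\begin{equation}\label{eq:main}
(e_n-\epsilon)^+\le\theta\,(e_{n-1}-\epsilon)^++b(\Delta,1)\,\Prob\{K_n<K^*\}.
\end{equation}
If almost surely $K_n\ge K^*$ for all large $n$, or merely if $\Prob\{K_n<K^*\}\to0$, then
\[
\limsup_{n\to\infty}\,\E[f_n(\bx_n)-f_n(\bx_n^*)]\le\epsilon .
\]
\end{thm}
\begin{proof}
See Section~\ref{sec:mainproof}.
\end{proof}

This contains \cite[Theorem~5]{WVN}. The time after which $K_n\ge K^*$ may be random and unbounded, and the initial iterates need not be accurate.

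\subsection{Rules for the Number of Samples}

Choose $K_1$ and $K_2$ arbitrarily. Both rules for the mean criterion in \cite{WVN} have the form
\begin{equation}\label{eq:rule}
K_n=\min\{K\ge1: b(r_n+R_{n-1},K)\le\epsilon\},\qquad n\ge3,
\end{equation}
with an $\F_{n-1}$-measurable $r_n\ge r$. One rule takes $r_n=r$, and the other may enlarge $r_n$ after recomputing its past error bounds. Whenever $R_{n-1}\ge\rho$, we have $b(r+\rho,K_n)\le b(r_n+R_{n-1},K_n)\le\epsilon$, and so $K_n\ge K^*$. Under C.1 and C.2, both rules therefore achieve $\limsup_ne_n\le\epsilon$.

\subsection{A Finite Time Bound}

In the setting of Theorem~\ref{thm:const}, assume C.2, fix $\gamma>0$, and use \eqref{eq:rule} with
\[
R_n=\hat\rho_n+\frac MmS_n(C)+\frac Gm\sqrt{\frac{8\gamma\log(n+1)}{n-1}} .
\]
Then $\Prob\{K_n<K^*\}\le\Prob\{R_{n-1}<\rho\}\le n^{-\gamma}$ for $n\ge3$ by \eqref{eq:tail}. Iterating \eqref{eq:main} from $e_2\le b(\Delta,1)$ gives
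\[
e_n\le\epsilon+b(\Delta,1)\Bigg(\theta^{n-2}+\sum_{j=3}^n\theta^{n-j}j^{-\gamma}\Bigg)=\epsilon+O(n^{-\gamma}).
\]

\section{Conclusion}

The inequality that defines $K^*$ already forces the error in excess of $\epsilon$ to contract, by a factor $r/(r+\rho)$ that does not depend on the optimization algorithm. This yields the tracking theorem of \cite{WVN} without any study of fixed points. The same inequality turns a tail bound for the estimate of $\rho$ into a tracking bound at finite times.

\section{Proofs for Estimation of the Change}\label{sec:estproofs}

We use the classical bound
\begin{equation}\label{eq:AH}
\Prob\{Z>s\}\le\exp\Big\{-2s^2\Big/\sum\nolimits_iL_i^2\Big\},\qquad s>0,
\end{equation}
which holds in each of two cases.
\begin{enumerate}
\item (Azuma--Hoeffding \cite{Hoeffding,Azuma}; see \cite{McD} for this form.) $Z=\sum_i(V_i-\E[V_i\mid\mathcal G_{i-1}])$ is a finite sum, where $\{V_i\}$ is adapted to a filtration $\{\mathcal G_i\}$ and $V_i$ lies in a fixed interval of length $L_i$.
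\item (Bounded differences \cite{McD}.) $Z=T-\E[T]$, where $T$ is a function of finitely many independent variables and changing the $i$th one changes $T$ by at most $L_i$.
\end{enumerate}
The second case is needed only when the $\rho_i$ are random.

Suppose that each $V_i$ is $\F_i$-measurable, lies in a fixed interval of length $L$, and satisfies $\E_{i-1}[V_i]\le v_i$, where $v_i$ may be random. The weights of the $V_i$ in $(n-1)S_n(V)$ are $1,2,\dots,2,1$, and their squares sum to at most $4(n-1)$. The first case therefore gives
\begin{equation}\label{eq:conc}
\Prob\{S_n(V)>S_n(v)+t\}\le\exp\left\{-\frac{(n-1)t^2}{2L^2}\right\},\qquad t>0 .
\end{equation}

\subsection{Constant Change}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Averaging \eqref{eq:short} gives $\rho-\hat\rho_n\le S_n(Y)$. By \eqref{eq:sc}, A.3, and B.3, both $\|\bx_i-\bx_i^*\|$ and $\|\hat G_i\|/m$ lie in $[0,G/m]$, so $|Y_i|\le G/m$. By Lemma~\ref{lem:Y}, we may take $V=Y$, $v_i=\frac MmC_i$, and $L=2G/m$ in \eqref{eq:conc}. This proves \eqref{eq:tail}, and the Borel--Cantelli lemma gives the last claim.
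\end{proof}

\subsection{Bounded Change}

\begin{proof}[Proof of Theorem~\ref{thm:bdd}]
Let $\bm p\in[0,\Delta]^W$ and $\bm q\in\mathbb{R}^W_{\ge0}$, with coordinatewise minimum $\bm p\wedge\bm q$. Monotonicity and B.5 give
\[
h(\bm p)-h(\bm q)\le h(\bm p)-h(\bm p\wedge\bm q)\le\sum_ja_j(p_j-q_j)^+ .
\]
Apply this to each window and sum. Every index receives total weight at most $a$, so \eqref{eq:short} gives, for $n>W$,
\[
\sum_{i=W+1}^n(H_i-\tilde H_i)\le a\sum_{i=2}^n(\rho_i-\tilde\rho_i)^+\le a(n-1)S_n(Y^+).
\]
With $Q=\sum_{i=2}^W(\rho-\tilde H_i)$ and $T_n=\sum_{i=W+1}^n(\rho-H_i)$, it follows that
\begin{equation}\label{eq:split}
\rho-\hat\rho_n\le aS_n(Y^+)+\frac{T_n}{n-1}+\frac{Q}{n-1}.
\end{equation}

Let $\pi_n$ be the $n$th term of \eqref{eq:sum}. Since $0\le Y_i^+\le\Delta$, Lemma~\ref{lem:Y} and \eqref{eq:conc} give
\[
\Prob\{aS_n(Y^+)>aD_n+t_n/3\}\le\pi_n .
\]
If the $\rho_i$ are deterministic, then $T_n\le0$. If they are independent, then $\E[T_n]\le0$, and changing one of $\rho_2,\dots,\rho_n\in[0,\Delta]$ changes $T_n$ by at most $a\Delta$. Under the conditional form of B.4, each summand of $T_n$ has non-positive conditional mean and lies in a fixed interval of length $a\Delta$. In every case \eqref{eq:AH} gives
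\[
\Prob\left\{\frac{T_n}{n-1}>\frac{t_n}{3}\right\}\le\exp\left\{-\frac{2(n-1)t_n^2}{9a^2\Delta^2}\right\}\le\pi_n .
\]
Finally, $\pi_n\to0$ forces $(n-1)t_n\to\infty$, so eventually $Q/(n-1)\le t_n/3$. By the Borel--Cantelli lemma, almost surely the right side of \eqref{eq:split} is at most $aD_n+t_n$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sq}]
The preceding proof uses B.5 only on $[0,\Delta]^W$, and it uses the number $\rho$ only through B.4. The map $\bm p\mapsto h(p_1^2,\dots,p_W^2)$ is non-decreasing on $\mathbb{R}_{\ge0}^W$ and satisfies B.5 on that cube with constants $2\Delta a_j$. So the proof applies with $(\rho,a,t_n)$ replaced by $(\rho^2,2\Delta a,2\Delta t_n)$, which leaves \eqref{eq:sum} unchanged.
\end{proof}

\section{Proof for Tracking with Unknown Change}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $d_n\le\Delta$ and $b$ is non-negative and monotone, at every outcome
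\[
b(d_n,K_n)\le b(d_n,K^*)+b(\Delta,1)\,\mathbf 1\{K_n<K^*\}.
\]
By A.4, the expectation of the left side is at least $e_n$. Lemma~\ref{lem:step} therefore gives
\[
e_n-\epsilon\le\theta\,(e_{n-1}-\epsilon)^++b(\Delta,1)\,\Prob\{K_n<K^*\},
\]
and \eqref{eq:main} follows because the right side is non-negative.

If almost surely $K_n\ge K^*$ for all large $n$, then $\Prob\{K_n<K^*\}\to0$ by bounded convergence. Let $\delta=\limsup_n(e_n-\epsilon)^+$, which is finite because $e_n\le b(\Delta,1)$. Taking upper limits in \eqref{eq:main} gives $\delta\le\theta\delta$. Since $\theta<1$, we conclude that $\delta=0$.
\end{proof}

\section{Examples Concerning the Estimation Assumptions}\label{sec:examples}

This section records where Section~\ref{sec:est} departs from the wording of \cite{WVN}. It is not used in any proof, and none of it affects Theorem~\ref{thm:main}. In the examples, $\X=[-1,1]$, $f_i(x)=\frac m2(x-x_i^*)^2$, $\rho=2$, $K_i=1$, and $t_n=n^{-1/4}$.

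\paragraph{The points in B.2(a).}
In \cite{WVN} this inequality is stated for all pairs of points, with a conditional expectation on each side, and is applied to the random pair $(\bx_i,\tilde\bx_i)$. We assume exactly that instance. Restricting it to non-random points would make \cite[Theorem~1]{WVN} false. To see this, take $x_i^*=(-1)^i$, samples uniform on $[0,0.1]$, $x_i=z_i(1)$, and $g_i(x,z)=f_i'(x)\mathbf 1\{x\ne z\}$. The restricted conditions hold with $M=m$, $\sigma=0$, and $C_i=0.1$. Yet $\hat G_i=0$, so $\hat\rho_n\le0.1$, while the margin is only $0.4+t_n$.

\paragraph{The noise term in $D_n$.}
The statements in \cite{WVN} let $\sigma$ bound a first moment and have $\sqrt{\sigma/K_i}$ in $D_n$. The proof there uses $\sigma$ as a second moment bound and arrives at $\frac1m\sqrt{\sigma/K_i}$, as we do. Theorem~\ref{thm:const} does not involve $\sigma$, so it covers both versions. For \cite[Theorem~3]{WVN}, neither correction can be omitted. Take $x_i^*=(-1)^i$, $x_i=0$, and $g_i(x,z)=f_i'(x)+mz$ with $z=\pm1$ equally likely. Let $W=1$ and $h(p)=\min\{p,2\}$. Then $C_i=0$, and the $|\hat G_i|/m$ are independent and uniform on $\{0,2\}$, so $\hat\rho_n\to3/2$ almost surely. Without the factor $1/m$, the choice $m=\sigma=0.01$ gives $D_n=0.2$. With that factor but only a first moment bound, $m=\sigma=100$ again gives $D_n=0.2$. In both cases $\hat\rho_n+D_n+t_n\to1.7<\rho$.

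\paragraph{Dependence among random changes.}
The last sentence of B.4 is not in the printed assumption, although the example in \cite{WVN} has independent changes and the proofs there use conditional means. Some such condition is necessary. Let $x_i^*=(-1)^iU/2$ for a single $U$ uniform on $[0,2]$, with exact minimization and exact gradients, and let $W=1$ and $h(p)=2p$. Then $\E[H_i]=\rho$ and $D_n=0$, but $\hat\rho_n=2U$ is below $\rho$ with probability $1/2$.

\paragraph{The squared estimates.}
Passing to squares multiplies both $D_n$ and $t_n$ by $2\Delta$, here and in the argument of \cite{WVN}. Theorems~2 and~4 there print this factor only on $D_n$, and we do not claim that form. The difference is a rescaling of the freely chosen sequence $\{t_n\}$, so C.1 is obtained either way.

\end{document}
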